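\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Threshold Optimality for Task-oriented Age of Information Capped in Every Slot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Task-oriented Age of Information (TAoI) measures how old a monitor's latest relevant update is. Gan, Wang, Xu, and Chen state that, in a monitoring system with a noisy pre-classifier and a finite age cap, a threshold policy minimizes the average TAoI. We give a short, self-contained proof for all system parameters and every cap, provided that the cap applies in every time slot. The proof exchanges the order of two decision rules, and it needs neither concavity of the value function nor a bound on its slope. The closed-form cost printed in the original paper instead lets the age exceed the cap during a transmission. For that cost, we show that the statement is false: one fixed system has no optimal threshold policy for any cap of four or more. Finally, we prove that the statement does hold for that cost when the cap is sufficiently large and the parameters do not satisfy one explicit equation.
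\end{abstract}

\section{Introduction}

In task-oriented communication, an update is valuable when it is both recent and useful to the receiver \cite{Gunduz2023}. The Age of Information (AoI) accounts for the first requirement \cite{Yates2021}, and the Task-oriented Age of Information (TAoI) of \cite{Gan2024} adds the second, since only a relevant update resets it. A scheduler that minimizes TAoI must therefore decide whether an image of uncertain relevance is worth a long transmission.

Several works have derived threshold rules for decisions of this kind. In \cite{Yao2020}, the authors considered a fast and a slow transmission mode. They proved threshold optimality through discounted value iteration and a vanishing-discount limit, with two cases according to which mode has the smaller mean delay. In \cite{Pan2020}, threshold policies were obtained for a pair of heterogeneous channels. The main theorem of \cite{Gan2024} (Theorem~4, called Theorem~1 in its text) asserts that, for each output of a pre-classifier, it is optimal to transmit exactly when the TAoI has reached a threshold. Its argument rests on three lemmas, which assert monotonicity, concavity, and a slope bound for the value function. In \cite{Gan2025}, the same authors extended the model to an unreliable channel and treated each lemma by an induction over relative value iteration. However, the model has a finite age cap, whereas these inductions shift the age without truncating it.

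In this paper, we give a shorter proof that takes the cap into account. Specifically, we compare two decision rules: transmit every image, or transmit only the images that the pre-classifier accepts. The effect of exchanging their order does not depend on the value function. This gives a recursion from which the gain of transmitting is seen to be monotone. When the cap applies in every slot, we obtain the threshold theorem for all parameters and every cap (Theorem~\ref{th:main}). With the closed-form cost of \cite{Gan2024}, which ignores the cap inside a transmission, the unrestricted statement cannot be proved, because it is false. We give a counterexample, and we recover the statement for large caps outside one critical parameter surface (Theorem~\ref{th:closed}).

Our case distinction is the mean-delay comparison of \cite{Yao2020}, and exchanging consecutive decisions is a classical device in scheduling \cite{Nain1989}. We also use the parametrization of a ratio objective from \cite{Dinkelbach1967} and the standard verification argument for average cost \cite{Puterman}. No result of these works is assumed.

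\section{System Overview}

\subsection{System Model}

We use the model of \cite{Gan2024}, writing $T\ge1$ for its transmission time $T_u$ and $N\ge T$ for its cap $\hat\Delta$. Both are integers. Each time step $t$ brings an independent image, which is a target with probability $q$. The receiver sees a pre-identification result $F_t\in\{0,1\}$, whose false-positive and false-negative probabilities are $p_A$ and $p_B$. It then idles ($a_t=0$) for $L(0)=1$ slot or requests a transmission ($a_t=1$) lasting $L(1)=T$ slots. A transmission succeeds if the image is a target.

Let $g=\Pr(F_t=1)$. As in \cite{Gan2024}, we take $0<g<1$, so that the success probabilities $s_f=\Pr(\text{target}\mid F_t=f)$ are defined. Then
\begin{equation}
q=gs_1+(1-g)s_0 .\label{eq:q}
\end{equation}
We name the two results so that $s_1\ge s_0$. If $q=0$, the age is never reset and always idling is optimal, so we assume $q>0$.

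\subsection{Task-oriented Age of Information}

The TAoI $\Delta_t\in\{0,\dots,N\}$ at the start of step $t$ obeys
\begin{equation}
\Delta_{t+1}=\begin{cases}
T, & \text{after a success},\\
\min\{\Delta_t+L(a_t),N\}, & \text{otherwise}.
\end{cases}
\end{equation}
The cost of a step is the sum of the TAoI over its slots. If the cap applies in every slot, a step that starts at age $x$ costs
\begin{equation}
R(x,a)=\sum_{i=0}^{L(a)-1}\min\{x+i,N\}.\label{eq:R}
\end{equation}
In \cite[Eq.~(12)]{Gan2024}, the sum is instead evaluated in closed form as
\begin{equation}
\tilde R(x,a)=L(a)\left[x+\tfrac12(L(a)-1)\right].\label{eq:Rt}
\end{equation}
The two costs differ only when a transmission runs past the cap, that is, when $a=1$ and $x>N-T+1$. We use \eqref{eq:R} until Section~\ref{sec:closed}.

\subsection{Optimization Problem}

As in \cite[Eq.~(13)]{Gan2024}, the objective is
\begin{equation}
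\min_\pi\ \limsup_{n\to\infty}
\frac{\E\left[\sum_{t=1}^nR(\Delta_t,a_t)\right]}{\E\left[\sum_{t=1}^nL(a_t)\right]},\label{eq:obj}
\end{equation}
where $\pi$ may be randomized and history-dependent. A \emph{threshold policy} transmits exactly when $\Delta_t\ge\Omega_{F_t}$, for some $\Omega_0,\Omega_1\in\{0,\dots,N\}\cup\{\infty\}$.

The two baselines of \cite{Gan2024} play a central role. Under the always-transmit rule, the mean time to a success is $T/q$. Under the rule that transmits only when $F_t=1$, it is $(1-g+gT)/(gs_1)$. The second time minus the first has the sign of
\begin{align}
\beta&\triangleq Ts_0-(T-1)q\nonumber\\
&=\big(1+(T-1)g\big)s_0-(T-1)gs_1 .\label{eq:beta}
\end{align}

\section{SMDP Formulation and Solution}\label{sec:main}

\subsection{SMDP Formulation}

Problem \eqref{eq:obj} is a Semi-Markov Decision Process (SMDP) with state $(\Delta_t,F_t)$. Subtract a constant $\rho$ from the cost of each slot. For integers $x\ge0$, an idle step and a transmission then cost, respectively,
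\begin{equation}
\varphi(x)=\min\{x,N\}-\rho,\qquad C(x)=\sum_{i=0}^{T-1}\varphi(x+i).
\end{equation}
All sequences below are indexed by $x\ge0$ and are constant for $x\ge N$, so their arguments need no truncation. Idling, and sending with success probability $p$, act on such a sequence $u$ by
\begin{align}
Iu(x)&=\varphi(x)+u(x+1),\\
S_pu(x)&=C(x)+(1-p)u(x+T).
\end{align}
Given a sequence $H$, define the gain from transmitting on result $f$, and the loss from a forced idle step, by
\begin{equation}
G_f=IH-S_{s_f}H,\qquad W=IH-H .
\end{equation}
With $z^{\pm}=\max\{\pm z,0\}$, the optimality equation reads
\begin{equation}
W(x)=gG_1^+(x)+(1-g)G_0^+(x),\qquad x\ge T.\label{eq:opt}
\end{equation}

\begin{lem}\label{lem:verify}
Suppose that $H(T)=0$ and \eqref{eq:opt} holds. Then $\rho$ is the optimal average cost. A policy attains it if, at all ages $x\ge T$, it transmits when $G_f(x)>0$ and idles when $G_f(x)<0$.
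\end{lem}
\begin{IEEEproof}
After the first $T$ steps the age is always at least $T$. Since $H(T)=0$, the expectation of $R(\Delta_t,a_t)-\rho L(a_t)+H(\Delta_{t+1})$ in state $(x,f)$ is $IH(x)$ for $a_t=0$ and $IH(x)-G_f(x)$ for $a_t=1$. By \eqref{eq:opt}, its average over $f$ is at least $H(x)$, with equality for the stated policies. Sum over $t\le n$ and divide by $\E\sum_{t\le n}L(a_t)\ge n$. The first $T$ steps and the bounded terms in $H$ vanish in the limit.
\end{IEEEproof}

\subsection{Structural Analysis and Optimal Transmission Policy}

We construct $H$ from the two baseline rules
\begin{align}
A&=gS_{s_1}+(1-g)S_{s_0}=S_q,\\
B&=gS_{s_1}+(1-g)I .
\end{align}
Let $Mu=\min\{Au,Bu\}$ if $\beta\ge0$, and $Mu=Bu$ if $\beta<0$. The map $M$ is a sup-norm contraction with modulus $\lambda=1-gs_1$, and it preserves non-decreasing sequences. Hence it has a unique fixed point $H$, which is non-decreasing in $x$ and continuous in $\rho$. Since $H\ge0$ at $\rho=0$ and $H\le0$ at $\rho=N$, some $\rho$ gives $H(T)=0$.

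The equation $H=MH$ says that
\begin{equation}
W=\begin{cases}gG_1+(1-g)G_0^+,&\beta\ge0,\\ gG_1,&\beta<0.\end{cases}\label{eq:W}
\end{equation}
Moreover, the sum $\Sigma(x)\triangleq\sum_{i=1}^{T-1}W(x+i)$ telescopes to $C(x)-\varphi(x)+H(x+T)-H(x+1)$. Therefore,
\begin{equation}
G_f(x)+\Sigma(x)=s_fH(x+T).\label{eq:id}
\end{equation}
Two lemmas now describe the gains.

\begin{lem}\label{lem:mono}
For every $\rho$, the gain $G_1$ is non-decreasing. If $\beta\ge0$, so is $G_0$.
\end{lem}
\begin{IEEEproof}
Let $\beta<0$, and let $\sigma$ be the number of slots until a success under rule $B$. It has finite mean, and its law does not depend on the age. Iterating $H=BH$ gives $H(x)=\E\sum_{i=0}^{\sigma-1}\varphi(x+i)$. Thus
\begin{equation}
gG_1(x)=W(x)=\E\,\varphi(x+\sigma),\label{eq:sigma}
\end{equation}
which is non-decreasing.

Let $\beta\ge0$. Exchanging two consecutive steps gives, for any $u$,
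\begin{align*}
IS_qu(x)-S_qIu(x)&=q\,\varphi(x+T),\\
S_{s_1}S_qu(x)-S_qS_{s_1}u(x)&=(q-s_1)\,C(x+T).
\end{align*}
The operators are affine and $g(s_1-q)=(1-g)(q-s_0)$. Hence $BAu-ABu=(1-g)\gamma$, where
\begin{equation}
\gamma(x)=q\,\varphi(x+T)-(q-s_0)\,C(x+T).
\end{equation}
This sequence is constant for $x\ge N-T$. At smaller $x$, its increment is at least $q-(q-s_0)T=\beta\ge0$.

Since $(1-g)G_0=BH-AH$, we have
\[
H=AH-(1-g)G_0^-=BH-(1-g)G_0^+ .
\]
Substitute the first expression into $BH$ and the second into $AH$, and subtract. After division by $1-g$,
\begin{align}
G_0(x)={}&\gamma(x)+(1-q)G_0^+(x+T)\nonumber\\
&-g(1-s_1)G_0^-(x+T)-(1-g)G_0^-(x+1).\label{eq:rec}
\end{align}
The right side is non-decreasing in $G_0(x+1)$ and in $G_0(x+T)$, and $G_0$ is constant for $x\ge N$. Downward induction on $x$ therefore yields
\begin{equation}
G_0(x+1)-G_0(x)\ge\gamma(x+1)-\gamma(x)\ge0.\label{eq:inc}
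\end{equation}
Finally, $G_1(x)=G_0(x)+(s_1-s_0)H(x+T)$ is a sum of non-decreasing sequences.
\end{IEEEproof}

\begin{lem}\label{lem:sign}
Choose $\rho$ so that $H(T)=0$. Then $G_1(x)\ge0$ for $x\ge T$. If $\beta<0$, then $G_0\le0$.
\end{lem}
\begin{IEEEproof}
We have $H(x+T)\ge0$ for all $x\ge0$, so $G_0\le G_1$. Suppose that $G_1(T)<0$. By Lemma~\ref{lem:mono} and \eqref{eq:W}, both $G_1$ and $W$ are negative on $[0,T]$. This contradicts \eqref{eq:id} at $x=0$, whose right side is zero. Hence $G_1(x)\ge G_1(T)\ge0$ for $x\ge T$.

If $\beta<0$, then $W=gG_1$ is non-decreasing, so $(T-1)W(x)\le\Sigma(x)$. Multiplying \eqref{eq:id} for $f=1$ by $(T-1)g$ gives
\[
(T-1)gs_1H(x+T)\le\big(1+(T-1)g\big)\Sigma(x).
\]
By \eqref{eq:beta}, this implies $s_0H(x+T)\le\Sigma(x)$, which is $G_0(x)\le0$.
\end{IEEEproof}

The threshold structure follows at once.

\begin{thm}\label{th:main}
Under the cost \eqref{eq:R}, for all system parameters and every cap $N\ge T$, a threshold policy is optimal from every initial state. It transmits whenever $F_t=1$, and it transmits on $F_t=0$ exactly when $\Delta_t\ge\Omega$, for some $\Omega\in\{T,\dots,N\}\cup\{\infty\}$. If $\beta<0$, one can take $\Omega=\infty$.
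\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:sign}, equation \eqref{eq:W} coincides with \eqref{eq:opt} for $x\ge T$. If $\beta<0$, put $\Omega=\infty$. Otherwise, let $\Omega$ be the least $x\ge T$ with $G_0(x)\ge0$, or $\infty$ if there is none. By Lemmas~\ref{lem:mono} and~\ref{lem:sign}, this policy meets the condition of Lemma~\ref{lem:verify}.
\end{IEEEproof}

Thus at most one threshold has to be computed. The proof uses the image statistics only through $g$, $s_0$, $s_1$, and \eqref{eq:q}. It therefore also covers the unreliable channel of \cite{Gan2025} under the cost \eqref{eq:R}, where $s_0$, $s_1$, and $q$ are multiplied by the probability of delivery.

\section{Results for the Closed-Form Cost}\label{sec:closed}

We now replace $R$ by $\tilde R$ in \eqref{eq:obj}. At age $N-1$, a transmission then costs $T$ less than at age $N$, while idling costs only one less, and the next state has the same law at both ages. Transmitting is thus more attractive just below the cap than at the cap, which can destroy the threshold structure.

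\begin{thm}\label{th:closed}
Consider the cost \eqref{eq:Rt}.
\begin{enumerate}
\item[(a)] Let $T=2$, $q=1/2$, and $p_A=p_B=1/4$, so that $\beta=0$. For every $N\ge4$, no threshold policy is optimal.
\item[(b)] For any parameters with $\beta\ne0$, there is an $N_0$ such that the conclusion of Theorem~\ref{th:main} holds for all $N\ge N_0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendices~\ref{app:a} and~\ref{app:b}.
\end{IEEEproof}

Table~\ref{tab} illustrates part (a) with exact values. Neither hypothesis of part (b) can be dropped. Part (a) shows this for $\beta\ne0$. For a fixed $N\ge4$, there are finitely many stationary deterministic policies, and their average costs are continuous in $(q,p_A,p_B)$ near the example. The failure therefore persists at nearby parameters with $\beta\neq0$.

\begin{table}[t]
\centering
\caption{The system of Theorem~\ref{th:closed}(a) with $N=4$. Each listed policy transmits whenever $F_t=1$.}
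\label{tab}
\begin{tabular}{ccc}
\toprule
Ages transmitting on $F_t=0$ & Threshold policy & Average cost\\
\midrule
$2,3,4$ & yes & $7/2=3.500$\\
$3,4$ & yes & $55/16\approx3.438$\\
$4$ & yes & $111/32\approx3.469$\\
none & yes & $163/48\approx3.396$\\
$3$ only & no & $27/8=3.375$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
The objective is first displayed in \cite[Eq.~(11)]{Gan2024} with only $\Delta_t$ as the cost of a step. Under that reading, always transmitting is optimal for every cap. Indeed, take $C(x)=\min\{x,N\}-T\rho$ and $H(x)=\sum_{k\ge0}(1-q)^kC(x+kT)$, with $\rho$ chosen so that $H(T)=0$. Then $H=AH$, $H(0)=-T\rho$, and $H$ is concave and non-decreasing. Hence $H(x+T)-H(x+1)\le(T-1)\rho$, and so $G_f(x)\ge s_fH(x+T)\ge0$. Lemma~\ref{lem:verify} applies, since its proof does not depend on the form of the transmission cost.
\end{rem}

\section{Conclusions}

We proved that a threshold policy minimizes the average TAoI for all parameters and every cap, when the cap applies in every slot. The main step was the recursion \eqref{eq:rec}, obtained by exchanging the two baseline rules. For the closed-form cost of \cite{Gan2024}, we showed that the statement is false in general, and that it holds when $Ts_0\ne(T-1)q$ and the cap is sufficiently large.

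\appendices

\section{Proof of Theorem~\ref{th:closed}(a)}\label{app:a}

Here $g=1/2$, $s_1=3/4$, and $s_0=1/4$. We use the operators of Section~\ref{sec:main} with $C(x)=2\varphi(x)+1$, for which Lemma~\ref{lem:verify} remains valid.

For $\rho\in[0,N]$, put $r=N-\rho$ and set $H(x)=4r+4/3$ for $x\ge N$. Define $H(N-1),H(N-2),\dots$ in turn by $H=IH-\frac12G_1^+-\frac12G_0^+$, whose right side involves $H$ only at larger ages. Substitution gives
\begin{align*}
G_1(N)&=2r, & G_0(N)&=-\tfrac23,\\
G_1(N-1)&=2r+1, & G_0(N-1)&=\tfrac13,\\
H(N-1)&=4r-\tfrac13, & G_0(N-2)&=-\tfrac13 .
\end{align*}
Since $W(N)=r$, equation \eqref{eq:opt} holds for $x\ge N$ as well. At $\rho=0$, all costs are positive, so $H(2)>0$. At $\rho=N$, we have $\varphi\le0$, and $H\le IH$ gives $H(2)\le H(N-1)=-1/3$. By continuity, $H(2)=0$ for some $\rho<N$. This $\rho$ is the optimal average cost, and $r>0$.

Consider an optimal stationary deterministic policy. Since $s_f<1$, age $N$ is reachable from every state. There is thus a single recurrent class, and it contains $(N,0)$ and $(N,1)$. Average the inequality in the proof of Lemma~\ref{lem:verify} over the stationary distribution. It shows that the policy must follow the sign of $G_f(x)$ at every recurrent state where this gain is nonzero.

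In particular, the policy transmits at $(N,1)$, so age $2$ is recurrent. From there the age can climb to $N$ in steps of one or two, so $N-2$ or $N-1$ is recurrent. In the first case the policy idles at $(N-2,0)$, so $N-1$ is recurrent in both cases. The policy therefore transmits at $(N-1,0)$ and idles at $(N,0)$, and it is not a threshold policy.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:closed}(b)}\label{app:b}

A tilde marks the objects of Section~\ref{sec:main} built from $\tilde C(x)=T\varphi(x)+T(T-1)/2$ in place of $C$. As before, the fixed point $\tilde H$ of $\tilde M$ is non-decreasing, and some $\rho\in[0,N+T]$ gives $\tilde H(T)=0$. Let $H$ be the fixed point of $M$ for this same $\rho$. Constants in $O(1)$ depend only on $T,g,s_0,s_1$.

\emph{1) Large ages.} Put $\tau=T/q$ if $\beta>0$, and $\tau=(1-g+gT)/(gs_1)$ if $\beta<0$. Let $u=\tau\varphi$. Since $|\varphi(x+k)-\varphi(x)|\le k$,
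\begin{align*}
\tilde Au-u&=(T-q\tau)\varphi+O(1),\\
\tilde Bu-u&=(1-g+gT-gs_1\tau)\varphi+O(1).
\end{align*}
For $\beta>0$, the two coefficients are $0$ and $(1-g)\beta/q>0$. For $\beta<0$, the second is $0$. In both cases $\tilde Mu\le u+O(1)$. As $\tilde M$ is an order-preserving contraction, $\tilde H\le u+O(1)$, and evaluating at $x=T$ gives $\rho=O(1)$. Then $\varphi$ is bounded below uniformly in $N$, so $\tilde Mu=u+O(1)$ and $\tilde H=u+O(1)$. Consequently,
\[
\tilde G_f(x)=(s_f\tau-T+1)\min\{x,N\}+O(1).
\]
We have $s_1\tau\ge T$. Also, $s_0\tau-T+1$ equals $\beta/q$ if $\beta>0$, and $\beta/(gs_1)$ if $\beta<0$. Hence there is a $K\ge T$, independent of $N$, such that
\begin{equation}
\tilde G_1(x)>0\ \text{ and }\ \beta\,\tilde G_0(x)>0\quad\text{whenever }x,N\ge K.\label{eq:large}
\end{equation}

\emph{2) Small ages.} The sequence $e=|\tilde H-H|$ is $O(1)$, because $\tilde C-C=O(1)$. For $x\le N-T$ the two costs agree, so
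\[
e(x)\le\lambda\max\{e(x+1),e(x+T)\}.
\]
For each fixed $x$, it follows that $e(x)\to0$ and $\tilde G_f(x)-G_f(x)\to0$ as $N\to\infty$.

If $\beta>0$, the proof of Lemma~\ref{lem:mono} shows that both $G_f$ have increments at least $\beta$ for $x<N-T$. If $\beta<0$, then \eqref{eq:sigma} shows that the increment of $G_1$ is $\Pr(x+\sigma<N)/g$, which tends to $1/g$. For all large $N$, therefore, $\tilde G_1$ is increasing on $[0,K+T]$, and so is $\tilde G_0$ when $\beta>0$.

For large $N$, the tilde objects also satisfy \eqref{eq:id} on $[0,K]$, and they satisfy \eqref{eq:W} everywhere. The proof of Lemma~\ref{lem:sign} thus applies to ages up to $K$. It gives $\tilde G_1\ge0$ on $[T,K]$, and $\tilde G_0\le0$ there if $\beta<0$.

Combining this with \eqref{eq:large}, we obtain \eqref{eq:opt} for all $x\ge T$. If $\beta>0$, then $\tilde G_0$ is increasing up to $K$ and positive from $K$ on. If $\beta<0$, it is nonpositive for all $x\ge T$. Lemma~\ref{lem:verify} now gives the policy of Theorem~\ref{th:main}.\hfill$\blacksquare$

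\end{document}
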